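# Back to Berry–Esseen: Tight Limits on Distortion Transfer for Adaptive Two-Stage Hadamard Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed symmetric scalar codebook, two randomized Hadamard transforms (two-RHT) reproduce the expected squared error of a Haar rotation up to $O(1/d)$. We determine how much of this survives when the quantizer adapts to the rotated vector. Throughout, $d$ is a large power of 2 and the encoder picks a nearest codeword.

One bit of adaptivity can destroy the rate. For every asymmetric scalar codebook, letting each vector choose the sign of its scale leaves two-RHT behind Haar by order $d^{-1/2}$ on a 2-sparse input. Over all permutation-invariant vector codebooks in the unit ball and all unit inputs, the largest gap is $\Theta(\sqrt{\log\log d/d})$, which is slower than the Berry–Esseen rate.

Selection by rank is harmless. Top-$k$ sparsification has gap $O(1/d)$ uniformly in $k$ and the input, and this is tight at $k=1$. For a fixed finite menu of symmetric scalar codebooks, the worst-case gap is $O(1/d)$ if and only if a single member is best for the Gaussian.

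## 1 Introduction

Rotation-based quantizers are usually designed for a Haar rotation and implemented with Hadamard transforms. Anonymous (2026), cited below as [A], proves that two stages change the distortion of a fixed symmetric scalar codebook by only $O(1/d)$. This improves on the $O(d^{-1/2})$ that follows from the coordinate laws (Ben-Basat et al., 2026).

Many quantizers inspect the whole rotated vector first, in order to fit a scale, choose a codebook, or keep the largest entries. Their loss is no longer an average of one-coordinate losses, and [A] leaves top-$k$ selection open for this reason. *How far does the $1/d$ rate extend when the quantizer may adapt to the values it sees?*

Some restriction is needed, because two-RHT can fail for fixed block codebooks (Ben-Basat et al., 2026). We study codebooks that are invariant under permutations of the coordinates. With nearest-codeword encoding, this class contains all three kinds of adaptation above.

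**Table 1.** Worst-case gap between two-RHT and Haar over unit inputs.

| quantizer | gap | source |
|---|---|---|
| fixed symmetric scalar codebook | $O(1/d)$ | [A] |
| top-$k$, uniformly in $k$ | $O(1/d)$, tight at $k=1$ | Theorem 2, Proposition 1 |
| fixed compact menu with quadratic growth at its Gaussian optimum | $O(1/d)$ | Theorem 4 |
| fixed asymmetric scalar codebook with one sign bit | $\Theta(d^{-1/2})$ | Theorem 1 |
| worst permutation-invariant codebook in the unit ball | $\Theta(\sqrt{\log\log d/d})$ | Theorem 3 |

Our contributions:

- **A one-bit obstruction** (Theorem 1). Choosing per vector between a scalar codebook $C$ and $-C\ne C$ gives a gap of order $d^{-1/2}$, to the disadvantage of two-RHT.
- **The worst case, up to constants** (Theorem 3). Repeating this obstruction at about $\log d$ tail scales gains a factor $\sqrt{\log\log d}$. No permutation-invariant codebook in the unit ball does worse.
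- **Selection at rate $1/d$** (Theorem 2). We settle the top-$k$ question of [A] for every $k$, without logarithmic loss.
- **The role of ties** (Theorem 4). For fixed finite menus of symmetric codebooks, the $1/d$ rate fails exactly when the Gaussian optimum is tied.

**What is not new.** Conditioning on the first stage, measuring it in $\ell_4$, and writing Haar as a Rademacher mixture are taken from [A]. Lemma 1(a) is a tail-weighted form of its kink lemma. Ben-Basat et al. (2026) observed that sparse inputs produce perfectly correlated output coordinates. A factor $\log\log d$ is known in Wasserstein rates for independent Gaussian samples (Bobkov & Ledoux, 2019). What we add is the lower-bound constructions and a sharp estimate of the effect of sorting the dependent two-RHT coordinates.

## 2 Setting

Let $d=2^n$ exceed a large absolute constant. Implicit constants are absolute unless subscripted. Index coordinates by $\mathbb F_2^n$, put $\chi_j(l)=(-1)^{j\cdot l}$, and let $H_{jl}=\chi_j(l)/\sqrt d$. The two-RHT is $\Pi_H=HD_2HD_3$, where $D_2,D_3$ are independent Rademacher diagonals.

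For a nonempty closed codebook $\mathcal V\subset\mathbb R^d$, a unit input $x$, and $\theta$ uniform on the sphere, define

$$D^{H}(\mathcal V,x)=\mathbb E\operatorname{dist}(\Pi_Hx,\mathcal V)^2,\qquad D^{\rm Haar}(\mathcal V)=\mathbb E\operatorname{dist}(\theta,\mathcal V)^2,$$

$$\operatorname{gap}(\mathcal V,x)=D^H(\mathcal V,x)-D^{\rm Haar}(\mathcal V),\qquad \Gamma_d(\mathcal V)=\sup_x|\operatorname{gap}(\mathcal V,x)|.$$

For finite $C\subset\mathbb R$, put $L_C(y)=\min_{c\in C}(y-c)^2$. A *menu* of scalar codebooks stands for the union of the product codebooks $C^d/\sqrt d$. *Top-$k$* is the codebook of all $k$-sparse vectors. A *permutation code* is the set of rearrangements of one vector. Our hard input is

$$x^*=(e_0+e_a)/\sqrt2,\qquad a=(0,\dots,0,1).$$

Let $G\sim\gamma=N(0,1)$, with density $\varphi$, distribution function $\Phi$ and tail $Q=1-\Phi$. Write $\|f\|=(\mathbb Ef(G)^2)^{1/2}$ and $w(t)=e^{-t^2/3}$. Define $\tau_d$ by $Q(\tau_d)=1/(2d)$, so that $\tau_d\le\sqrt{2\log d}$.

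**A common representation.** Under either rotation, $\sqrt d$ times the rotated vector has the law of

$$Y_j=\sum_l\chi_j(l)\eta_lu_l,$$

where the signs $\eta_l$ are i.i.d. and independent of $u$. For two-RHT, $u=HD_3x$. For Haar, $u$ is uniform on the sphere. Put

$$\beta=\|u\|_4^2,\qquad \sigma^2=\beta^2+u_0^2.$$

Call $u$ *spread* if $\|u\|_\infty\le d^{-2/5}$. In that case $d^{-1/2}\le\beta\le d^{-2/5}$. In both models, $\sqrt d\,u_l$ has variance 1, fourth moment at most 3, and two-sided tail at most $2e^{-t^2/2}$. Hence

$$\mathbb E\sigma^2\le 4/d,\qquad \Pr(u\text{ is not spread})\le 2d\,e^{-d^{1/5}/2}.\tag{1}$$

Since $\|Y\|_2^2=d$, every quantity that we average over $u$ is polynomially bounded in $d$. Non-spread $u$ are therefore negligible.

**Sorting.** Let $\mu=\frac1d\sum_j\delta_{Y_j}$, with distribution function $F$ and quantile function $q$, and let $Z=F-\Phi$. Define

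$$r_\tau(t)=\begin{cases}(F(t)-\Phi(\tau))_+,&t<\tau,\\ (\Phi(\tau)-F(t))_+,&t\ge\tau,\end{cases}\qquad R(\tau)=\int r_\tau(t)\,dt.$$

For nondecreasing, locally Lipschitz $\psi$,

$$\int_{\Phi(\tau)}^1\psi(q(\alpha))\,d\alpha=Q(\tau)\psi(\tau)+\int(\psi-\psi(\tau))_+\,d\mu-\int\psi'(t)\,r_\tau(t)\,dt.\tag{2}$$

Indeed, by Fubini the last integral equals

$$\int_0^{\Phi(\tau)}(\psi(q)-\psi(\tau))_+\,d\alpha+\int_{\Phi(\tau)}^1(\psi(\tau)-\psi(q))_+\,d\alpha.$$

Thus $r_\tau$ measures the difference between selecting by rank and selecting by a fixed threshold.

## 3 The limits of distortion transfer

Three lemmas drive the results. In the first two, $u$ is fixed and spread, and expectations are over $\eta$. Full proofs are in Appendix A.

**Lemma 1 (Kinks and intervals).** *Let $t\ge0$, and let $I$ be a bounded or unbounded interval with left endpoint $t$. For an absolute constant $K$:*

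*(a) $|\mathbb E(Y_0-t)_+-\mathbb E(G-t)_+|\lesssim\beta^2w(t)$.*

*(b) $\mathbb E\big(|\mu(I)-\gamma(I)|-K\beta w(t)\big)_+^2\lesssim\sigma^2\big(\gamma(I)+\beta w(t)\big)$.*

Since $Y$ and $-Y$ have the same law, the reflected statements hold too. Taking half-lines and using $w(t)^2\lesssim Q(|t|)$ gives, for all real $t$,

$$\mathbb EZ(t)^2\lesssim\sigma^2\big(Q(|t|)+\beta w(t)\big)\lesssim\sigma^2w(t),\qquad \mathbb E\Big(\int|Z|\,dt\Big)^2\lesssim\sigma^2.\tag{3}$$

The last bound follows by Minkowski's inequality.

**Lemma 2 (Selection lemma).** *For $|\tau|\le\tau_d$,*

$$\mathbb E\int(1+|\tau|+|t|)\,r_\tau(t)\,dt\lesssim\sigma^2.$$

**Lemma 3 (Mirror lemma).** *Let $f\ne0$ be odd, continuous and piecewise linear with finitely many pieces. With $c_1=\sqrt{2/\pi}-1/\sqrt2>0.09$,*

$$\mathbb E_{\rm Haar}\Big|\int f\,d\mu\Big|-\mathbb E_{\Pi_Hx^*}\Big|\int f\,d\mu\Big|\ \ge\ \frac{c_1\|f\|}{\sqrt d}-O_f(1/d).$$

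*The error constant is absolute for the ramps $f(y)=\operatorname{sgn}(y)\min\{(|y|-t)_+,h\}$ with $t\ge0$ and $0<h\le2$.*

The reason is that, with probability $\frac12$, the coordinates of $\Pi_Hx^*$ come in opposite pairs and every odd statistic vanishes. Otherwise they come in equal pairs, which enlarges the standard deviation by only $\sqrt2$.

**Theorem 1 (One bit destroys the $1/d$ rate).** *Fix a finite $C\ne-C$ and put $f(y)=\frac12(L_C(y)-L_C(-y))$. Then $\|f\|>0$, and the menu $\mathcal V$ formed by $C$ and $-C$ satisfies*

$$\operatorname{gap}(\mathcal V,x^*)\ge\frac{c_1\|f\|}{\sqrt d}-O_C(1/d),\qquad \Gamma_d(\mathcal V)=O_C(d^{-1/2}).$$

An example is the two's-complement grid $s\{-2^{b-1},\dots,2^{b-1}-1\}$, with $|s|$ fixed and the sign of $s$ chosen per vector. The extra bit helps under both rotations, but on $x^*$ it helps two-RHT less.

**Theorem 2 (Selection keeps the $1/d$ rate).** *Top-$k$ satisfies $\Gamma_d\lesssim1/d$, uniformly over $1\le k\le d$. A permutation code with entries bounded by $B/\sqrt d$ satisfies $\Gamma_d\lesssim B/d$.*

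**Theorem 3 (The worst case).** *For every permutation-invariant $\mathcal V$ and every unit $x$,*

$$\Big|\sqrt{D^H(\mathcal V,x)}-\sqrt{D^{\rm Haar}(\mathcal V)}\Big|\lesssim\sqrt{\frac{\log\log d}{d}}.$$

*In particular, $\Gamma_d(\mathcal V)\lesssim\sqrt{\log\log d/d}$ if $\mathcal V$ lies in the unit ball. Conversely, for every large $d$ there is a finite permutation-invariant $\mathcal V$ in the unit ball with*

$$\operatorname{gap}(\mathcal V,x^*)\gtrsim\sqrt{\frac{\log\log d}{d}}.$$

*Proof outline (Section A.5).* The squared Wasserstein distance from $\mu$ to $\gamma$ is $2\int R(\tau)\,d\tau$, so Lemma 2 yields the upper bound. For the lower bound, we give the encoder a separate sign choice at each tail probability $16^{-i}$. By Lemma 3, the $i$-th choice contributes order $1/\sqrt{id}$ per unit of codeword norm. These contributions combine in $\ell_2$ over about $\log d$ scales. ∎

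The examples so far use codebooks that are sensitive to coordinate signs. The following ones are not, so an output sign layer cannot affect them.

**Proposition 1 (Sign-invariant lower bounds).** *For large $d$, top-$1$ has gap at least $1/(2d)$ at $x^*$. The codebook $\{\pm e_j\}_j$ has gap at least $1/(3\sqrt{d\log d})$ at $x^*$.*

**Theorem 4 (Ties).** *Write $D_\gamma(C)=\mathbb EL_C(G)$, and fix a menu $\mathcal K$ independent of $d$.*

*(i) Suppose $\mathcal K$ is a compact set of sorted $r$-tuples, and that for some $C^*\in\mathcal K$ and $\kappa>0$,*

$$D_\gamma(C)\ge D_\gamma(C^*)+\kappa\|C-C^*\|_\infty^2\qquad\text{for all }C\in\mathcal K.$$

*Then $\Gamma_d=O_{\mathcal K}(1/d)$.*

*(ii) Suppose $\mathcal K$ is a finite menu of symmetric codebooks, and at least two distinct members minimize $D_\gamma$. Then $\Gamma_d+\Gamma_{2d}=\Theta_{\mathcal K}(d^{-1/2})$ as $d\to\infty$.*

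Tuples may repeat entries, so (i) covers every finite menu with a unique Gaussian optimum.

## 4 Related work

**Structured rotations.** Ben-Basat et al. (2026) prove $O(d^{-1/2})$ bounds for the law of one two-RHT coordinate, and [A] proves $O(1/d)$ for fixed scalar losses. Neither bound controls a minimum taken after the coordinates have been averaged. Zilca & Mendelson (2026) show that, for a basis input, the law of the full two-RHT output stays at constant Wasserstein distance from the uniform law. The proof of Theorem 3 shows that sorting reduces the worst-case distance to order $\sqrt{\log\log d/d}$.

**Empirical laws and quantiles.** Freedman & Lane (1980) proved a Gaussian limit for the empirical law of Fourier coefficients of i.i.d. data. Bobkov & Ledoux (2019) give the rate $\log\log d/d$ for the squared Wasserstein distance of independent Gaussian samples, as well as the double-integral formula that we use. Identity (2) is the threshold formula for top sums (Rockafellar & Uryasev, 2000) with its remainder made explicit. For independent samples, such remainders go back to Vervaat (1972). Band-limited majorants are a classical tool (Vaaler, 1985), and permutation source codes are due to Berger et al. (1972).

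## 5 Limitations and conclusion

**Limitations.**

1. The results concern expected squared error with nearest-codeword encoding. Heuristic rules such as absmax scaling are not covered.
2. Most constants are not explicit, and we report no experiments.
3. The extremal codebook of Theorem 3 is built for the proof. For permutation- and sign-invariant codebooks in the unit ball, we show only that the worst excess distortion lies between orders $1/\sqrt{d\log d}$ and $\sqrt{\log\log d/d}$.
4. Tightness for top-$k$ is proved only at $k=1$. The lower bound in Theorem 4(ii) applies to at least one of any two consecutive dimensions.

**Conclusion.** The $1/d$ rate extends to selection by rank and to menus with a stable optimum. It can fail when the encoder chooses between options that tie for the Gaussian. The gain from such a choice depends on fluctuations of size $d^{-1/2}$, and two Hadamard stages do not reproduce their distribution.

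## References

- [A] Anonymous. Beyond Berry–Esseen: Loss-aware distortion transfer for randomized Hadamard quantization. Submitted to ICLR 2027, 2026.
- R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy, and S. Vargaftik. Quantizing with randomized Hadamard transforms: Efficient heuristic now proven. arXiv:2605.06014, 2026.
- T. Berger, F. Jelinek, and J. Wolf. Permutation codes for sources. *IEEE Trans. Inf. Theory*, 18, 1972.
- S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 261, 2019.
- D. Freedman and D. Lane. The empirical distribution of Fourier coefficients. *Ann. Statist.*, 8, 1980.
- L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38, 2010.
- J. Pickands III. Moment convergence of sample extremes. *Ann. Math. Statist.*, 39, 1968.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2, 2000.
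- J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12, 1985.
- W. Vervaat. Functional central limit theorems for processes with positive drift and their inverses. *Z. Wahrsch. Verw. Gebiete*, 23, 1972.
- T. Zilca and G. Mendelson. Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418, 2026.

## A Proofs

The absolute constant $K$ may change from line to line. We often use

$$(y-h)_+\le y^2/(4h)\qquad(h>0).\tag{4}$$

### A.1 Proof of Lemma 1

If $t>4\sqrt{\log d}$, then $e^{-t^2/2}\le\beta^3w(t)$. Both claims then follow from the bound $\Pr(Y_0\ge s)\le e^{-s^2/2}$ for $s\ge0$, together with $\mu(I)^2\le\mu(I)$. So assume $t\le4\sqrt{\log d}$.

**Step 1 (transforms).** Every complex $\zeta$ satisfies $|e^{-\zeta^2/2}\cosh\zeta-1|\le e^{K|\zeta|^4}-1$. This follows from Taylor's theorem for $|\zeta|\le1$ and from the triangle inequality otherwise. Multiplying over $l$, with $S=\sum_l|\zeta_l|^4$,

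$$\Big|\prod_l\cosh\zeta_l-e^{\sum\zeta_l^2/2}\Big|\le KSe^{KS}\,\big|e^{\sum\zeta_l^2/2}\big|.\tag{5}$$

Let $z=\lambda+is$ and $z'=\lambda+is'$, where $1\le\lambda\le4\sqrt{\log d}$ and $|s|,|s'|\le T:=c_0/\beta$. Note that $\beta^2\lambda^4\lesssim1$. For a small absolute constant $c_0$,

$$K\beta^2(|z|+|z'|)^4\le O(1)+(s^2+s'^2)/8.$$

Hence $M(z)=\mathbb Ee^{zY_0}=\prod_l\cosh(u_lz)$ satisfies

$$|M(z)-e^{z^2/2}|\lesssim\beta^2|z|^4e^{\lambda^2/2-s^2/4}.\tag{6}$$

Put $\rho_j=\sum_lu_l^2\chi_j(l)$. Orthogonality of characters gives

$$\frac1d\sum_j\rho_j=u_0^2,\qquad \frac1d\sum_j\rho_j^2=\beta^2.\tag{7}$$

Suppose $|\rho_j|\le\frac12$. Apply (5) once to $\zeta_l=u_l(z+\chi_j(l)z')$, and once to the $2d$ numbers $u_lz,\,u_lz'$. For $|\rho|\le\frac12$,

$$\big|e^{(z^2+z'^2)/2+\rho zz'}\big|\le e^{3\lambda^2/2-(s^2+s'^2)/4}.$$

Taylor's theorem in $\rho$ therefore gives

$$\begin{aligned}\mathbb Ee^{zY_0+z'Y_j}-M(z)M(z')={}&\rho_jzz'e^{(z^2+z'^2)/2}\\&+O\big((\beta^2+\rho_j^2)(|z|+|z'|)^4e^{3\lambda^2/2-(s^2+s'^2)/8}\big).\end{aligned}\tag{8}$$

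Call a continuous integrable function $g$ *band-limited* if its Fourier transform is supported in $[-T,T]$. Then $g(y)=\int_{-T}^T\hat g(s)e^{isy}ds$ with $|\hat g|\le\|g\|_1$. By (6) and completing the square,

$$\begin{aligned}|\mathbb Ee^{\lambda Y_0}g(Y_0)-\mathbb Ee^{\lambda G}g(G)|&\lesssim\beta^2\lambda^4e^{\lambda^2/2}\|g\|_1,\\ \mathbb Ee^{\lambda G}|g(G)|&\le e^{\lambda^2/2}\|g\|_1.\end{aligned}\tag{9}$$

From now on $\lambda=\max\{1,t/2\}$, so that

$$\lambda^4e^{\lambda^2/2-\lambda t}\lesssim w(t),\qquad e^{2\lambda^2-2\lambda t}\lesssim w(t),\qquad \lambda^4e^{3\lambda^2/2-2\lambda t}\lesssim\frac{\varphi(t)}{1+t}.\tag{10}$$

**Step 2 (the kink).** Let $U$ have an even Schwartz density whose Fourier transform is supported in $[-1,1]$. Let $J$ be a large multiple of the convolution of this density with $(1+y^2)^{-1}$. Then $J$ is bounded and integrable, its Fourier transform is supported in $[-1,1]$, and

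$$J(y)\ge\Pr(|U|\ge|y|)+\mathbb E(U-|y|)_+.$$

Take $g(y)=e^{-\lambda(y-t)}(y-t)_+$. It has $\|g\|_1\le1$, and $g'$ has total variation at most 3. Writing $g(y)=\int(y-v)_+\,dg'(v)$ and using the symmetry of $U$,

$$\mathbb Eg(y-U/T)-g(y)=T^{-1}\int\mathbb E(U-T|y-v|)_+\,dg'(v).$$

So the band-limited functions

$$g_\pm(y)=\mathbb Eg(y-U/T)\pm T^{-1}\int J(T(y-v))\,|dg'|(v)$$

satisfy $g_-\le g\le g_+$ and $\|g_+-g_-\|_1\lesssim\beta^2$. Multiplying by $e^{\lambda(y-t)}$ and applying (9) and (10) proves (a).

**Step 3 (the interval).** Now take $g(y)=e^{-\lambda(y-t)}\mathbf 1_I(y)$, whose total variation is at most 2, and set

$$g_\pm(y)=\mathbb Eg(y-U/T)\pm\int J(T(y-v))\,|dg|(v).$$

We have $g_-\le g\le g_+$, because

$$|\mathbb Eg(y-U/T)-g(y)|\le\int\Pr(|U|\ge T|y-v|)\,|dg|(v).$$

With $h=\min\{|I|,1\}$,

$$\|g_+-g_-\|_\infty\lesssim1,\qquad\|g_+-g_-\|_1\lesssim\beta,\qquad\|g_\pm\|_1\lesssim h+\beta.$$

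The functions $f_\pm(y)=e^{\lambda(y-t)}g_\pm(y)$ sandwich $\mathbf 1_I$. By (9) and (10),

$$|\mathbb Ef_\pm(Y_0)-\gamma(I)|\lesssim\beta w(t).\tag{11}$$

Put $V=\gamma(I)+\beta w(t)$. Pointwise,

$$f_\pm^2\le2\cdot\mathbf 1_I+2(f_+-f_-)^2\le 2f_++Ke^{2\lambda(y-t)}(g_+-g_-).$$

So (11), together with (9) at $2\lambda$, gives $\mathbb Ef_\pm(Y_0)^2\lesssim V$.

**Step 4 (variance).** Since $\gamma(I)\gtrsim h\varphi(t)/(1+t)$, (10) gives

$$(h+\beta)^2\lambda^4e^{3\lambda^2/2-2\lambda t}\lesssim V.$$

Integrating (8) against $e^{-2\lambda t}\hat g_\pm(s)\hat g_\pm(s')$, we obtain

$$\operatorname{Cov}\big(f_\pm(Y_0),f_\pm(Y_j)\big)=\rho_jm_\pm^2+O\big((\beta^2+\rho_j^2)V\big).$$

Here $m_\pm=e^{-\lambda t}\int\hat g_\pm(s)\,ze^{z^2/2}ds$ does not depend on $j$, and $|m_\pm|^2\lesssim V$. The formula also holds when $|\rho_j|>\frac12$, because the covariance is $O(V)$ by Step 3.

The pair $(Y_i,Y_{i+j})$ has the law of $(Y_0,Y_j)$. Averaging over $j$ with (7) therefore gives $\operatorname{Var}\int f_\pm\,d\mu\lesssim\sigma^2V$. Together with (11) and the sandwich, this proves (b). ∎

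### A.2 Proof of Lemma 2

By symmetry assume $0\le\tau\le\tau_d$. Put

$$p=Q(\tau),\qquad\omega=1/(1+\tau),\qquad\Delta(t)=|\Phi(t)-\Phi(\tau)|.$$

Then $p\asymp\omega\varphi(\tau)$ and $r_\tau(t)\le(|Z(t)|-\Delta(t))_+$. For $0\le t\le\tau_d$,

$$\beta w(t)/Q(t)\lesssim d^{-2/5}(1+t)e^{t^2/6}\lesssim1.\tag{12}$$

We also use that $Q(t)e^{t^2/2}$ is decreasing.

**Near $\tau$.** We claim that for $0<\kappa\le1$,

$$\mathbb E\int_{|t-\tau|\le\omega}\big(|Z(t)|-\kappa\Delta(t)\big)_+dt\lesssim\sigma^2\omega/\kappa.\tag{13}$$

On this window, $\Delta(t)\asymp\varphi(\tau)|t-\tau|$ and $w(t)\asymp w(\tau)$. Apply Lemma 1(b) to the interval between $t$ and $\tau$, splitting it at 0 if needed. This gives

$$|Z(t)-Z(\tau)|\le K\beta w(\tau)+\xi_t,\qquad \mathbb E\xi_t^2\lesssim\sigma^2\big(\Delta(t)+\beta w(\tau)\big).$$

Let $A=|Z(\tau)|+(K+1)\beta w(\tau)$. By (3) and (12), $\mathbb EA^2\lesssim\sigma^2p$. By (4),

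$$(|Z(t)|-\kappa\Delta(t))_+\le\Big(A-\frac{\kappa\Delta(t)}2\Big)_++\frac{\xi_t^2}{2\kappa(\Delta(t)+\beta w(\tau))}.$$

The first term integrates to $O(A^2/(\kappa\varphi(\tau)))$. The second has expectation $O(\sigma^2/\kappa)$ at each $t$. This proves (13). Taking $\kappa=1$ settles the window, where the weight $1+\tau+|t|$ is $O(1/\omega)$.

**Right of the window.** Here $\Delta(t)\gtrsim p$. By (3), (4) and (12),

$$\mathbb Er_\tau(t)\lesssim\sigma^2\,\frac{Q(t)+\beta w(t)}p\lesssim\sigma^2e^{-(t^2-\tau^2)/3}.$$

The weighted integral of this bound over $t>\tau$ is $O(\sigma^2)$.

**Left of the window.** Here $\Delta(t)\gtrsim Q(t)$ and $r_\tau(t)\le p\,\mathbf 1\{Z(t)>\Delta(t)\}$. For $t\ge0$, Chebyshev's inequality gives

$$\mathbb Er_\tau(t)\lesssim\sigma^2p/Q(t)\le\sigma^2e^{-\tau(\tau-t)/2}.$$

For $t<0$ it gives $\mathbb Er_\tau(t)\lesssim\sigma^2p\,w(t)$. The weighted integrals over $[0,\tau]$ and $(-\infty,0)$ are both $O(\sigma^2)$. ∎

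### A.3 Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* Let $\Lambda$ be the Lipschitz constant of $f$.

**Two-RHT side.** Let $\delta$ be the diagonal of $D_3$, and put $\varepsilon=\delta_0\delta_a$. For the input $x^*$,

$$u_l=\frac{\delta_0+\delta_a\chi_a(l)}{\sqrt{2d}}.$$

This vector is constant on $\{l:\chi_a(l)=\varepsilon\}$ and zero elsewhere. It is spread, $\beta^2=2/d$, and

$$Y_{j+a}=\varepsilon Y_j\qquad\text{for all }j.\tag{14}$$

If $\varepsilon=-1$, then $\int f\,d\mu=0$.

Suppose $\varepsilon=1$ and $j\notin\{0,a\}$. Then $\chi_j$ is balanced on the support of $u$, so $(Y_0,Y_j)=(A+A',A-A')$ with $A,A'$ i.i.d. Swapping $A$ and $A'$ shows that $\mathbb Ef(Y_0)f(Y_j)=0$. The conditional second moment of $\int f\,d\mu$ is therefore exactly $\frac2d\mathbb Ef(Y_0)^2$. By Cauchy–Schwarz,

$$\mathbb E\Big|\int f\,d\mu\Big|\le\frac12\sqrt{\frac{2\,\mathbb Ef(Y_0)^2}{d}}.$$

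Write $f(y)^2=\int_0^\infty(|y|-t)_+\,d\nu(t)$ with $\nu=(f^2)''$. This measure has a density bounded by $2\Lambda^2$, plus an atom of size at most $4\Lambda|f(t)|$ at each kink $t$. Lemma 1(a) gives $\mathbb Ef(Y_0)^2=\|f\|^2+O_f(1/d)$. Hence

$$\mathbb E\Big|\int f\,d\mu\Big|\le\frac{\|f\|}{\sqrt{2d}}+O_f(1/d).$$

**Haar side.** Write $Y=\sqrt d\,\mathbf G/\|\mathbf G\|_2$ with $\mathbf G\sim N(0,I_d)$. The variables $f(Y_j)-f(G_j)$ are orthogonal, because $f$ is odd and the signs of $\mathbf G$ are independent of its magnitudes. Thus

$$\mathbb E\Big(\sum_j\big(f(Y_j)-f(G_j)\big)\Big)^2\le\Lambda^2\,\mathbb E(\|\mathbf G\|_2-\sqrt d)^2\le2\Lambda^2.$$

For i.i.d. centered $X_j$ of unit variance, $d^{-1/2}\sum_jX_j$ is within $\mathbb E|X_1|^3/\sqrt d$ of $\gamma$ in $W_1$ (Goldstein, 2010). Applying this to $f(G_j)/\|f\|$,

$$\mathbb E\Big|\int f\,d\mu\Big|\ge\sqrt{\frac2{\pi d}}\,\|f\|-\frac1d\Big(\sqrt2\Lambda+\frac{\mathbb E|f(G)|^3}{\|f\|^2}\Big).$$

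Subtracting the two bounds proves the inequality. A ramp has $\Lambda=1$, $|f|\le2$ and at most two positive kinks, so its error constants are absolute. ∎

*Proof of Theorem 1.* The functions $L_C$ and $L_{-C}$ have different zero sets, so $f\ne0$. Since $L_C(y)-y^2$ is piecewise linear, so is $f$. Let $e$ be the even part of $L_C$. The loss of the menu is

$$\int e\,d\mu-\Big|\int f\,d\mu\Big|.$$

The function $e(y)-y^2$ is a constant plus a finite combination of kinks $(|y|-t)_+$, and $\int y^2d\mu=1$. By Lemma 1(a) and (1), the first term has mean $\mathbb Ee(G)+O_C(1/d)$ under both rotations. Lemma 3 now gives the lower bound. The upper bound follows from $|\int f\,d\mu|\le\Lambda\int|Z|$ and (3). ∎

### A.4 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* The top-$k$ loss is $1-E_k$, where $E_k$ is the largest integral of $q^2$ over a set of measure $k/d$. Choose $\tau\in[0,\tau_d]$ with $Q(\tau)=k/(2d)$. Then

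$$E_k\le\bar E_k:=\frac kd\tau^2+\int(y^2-\tau^2)_+\,d\mu.$$

For a lower bound, use the set $[0,Q(\tau)]\cup[\Phi(\tau),1]$. Identity (2) with $\psi(y)=y_+^2$, applied to both $Y$ and $-Y$, gives

$$E_k\ge\bar E_k-\int2|t|\,\big(r_\tau(t)+r_{-\tau}(t)\big)\,dt.$$

By Lemma 2, the last term has mean $O(\sigma^2)$. Moreover,

$$(y^2-\tau^2)_+=2\tau(|y|-\tau)_++2\int_\tau^\infty(|y|-t)_+\,dt.$$

So by Lemma 1(a), $\mathbb E\bar E_k$ is within $O(\beta^2)$ of $\frac kd\tau^2+\mathbb E(G^2-\tau^2)_+$. This value does not depend on $u$. Averaging with (1) proves the first claim.

Next, (2) with $\psi(y)=y$ and Lemmas 1(a) and 2 give

$$\mathbb E\int_{\Phi(\tau)}^1q=\varphi(\tau)+O(\sigma^2)\qquad(|\tau|\le\tau_d).$$

For negative $\tau$ this uses $(y-\tau)_+=y-\tau+(\tau-y)_+$.

Let $c_1\le\dots\le c_d$ generate the permutation code, and let $y^\uparrow$ be the increasing rearrangement of $Y/\sqrt d$. The loss is $1+\|c\|_2^2-2\langle c,y^\uparrow\rangle$, and

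$$\langle c,y^\uparrow\rangle=\sqrt d\,c_1\int_0^1q+\sum_{i<d}\sqrt d\,(c_{i+1}-c_i)\int_{i/d}^1q.$$

The first integral has mean zero. The other coefficients are nonnegative and sum to at most $2B$. Averaging with (1) proves the second claim. ∎

*Proof of Proposition 1.* Let $M=\max_j|Y_j|$. The two losses are $1-M^2/d$ and $2-2M/\sqrt d$.

Choose $\tau$ with $Q(\tau)=1/d$, so that $\tau=\tau_d-(\log2+o(1))/\tau_d$. At $x^*$, each magnitude occurs twice by (14). Therefore

$$M\le\tau+\tfrac12\sum_j(|Y_j|-\tau)_+,\qquad M^2\le\tau^2+\tfrac12\sum_j(Y_j^2-\tau^2)_+.$$

By Lemma 1(a), replacing each $Y_j$ by $G$ changes these expectations by $O(\tau w(\tau))=o(1/\tau_d)$. Mills' ratio then gives

$$\mathbb EM\le\tau_d+\frac{1-\log2+o(1)}{\tau_d},\qquad\mathbb EM^2\le\tau_d^2+2(1-\log2)+o(1).$$

Under Haar, the norm and direction of $\mathbf G$ are independent, so

$$\mathbb EM=\sqrt d\,\frac{\mathbb E\|\mathbf G\|_\infty}{\mathbb E\|\mathbf G\|_2}\ge\mathbb E\|\mathbf G\|_\infty.$$

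The variable $\tau_d(\|\mathbf G\|_\infty-\tau_d)$ converges to the Gumbel law, and its mean converges to Euler's constant $\gamma_E$ (Pickands, 1968). Thus

$$\mathbb EM\ge\tau_d+\frac{\gamma_E+o(1)}{\tau_d},\qquad\mathbb EM^2\ge\tau_d^2+2\gamma_E+o(1).$$

Both claims follow from $2(\gamma_E+\log2-1)>0.54$ and $\tau_d\le\sqrt{2\log d}$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** For reals $y,y'$, the quantity $(y-y')_+^2$ is twice the area of $\{(\tau,t):y'<\tau<t<y\}$. By Fubini,

$$W_2^2(\mu,\gamma)=\int_0^1(q-\Phi^{-1})^2=2\int R(\tau)\,d\tau.$$

By Lemma 2, the range $|\tau|\le\tau_d$ contributes $O(\sigma^2\log(1+\tau_d))$ in expectation. For $\tau>\tau_d$ we use three bounds:

- If $t<\tau_d$, then $r_\tau(t)\le r_{\tau_d}(t)\,Q(\tau)/Q(\tau_d)$.
- If $\tau_d\le t<\tau$, then $r_\tau(t)\le Q(\tau)$.
- If $t\ge\tau$, then $\mathbb Er_\tau(t)\le\Pr(Y_0>t)\le e^{-t^2/2}$.

Integrating them gives

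$$\int_{\tau_d}^\infty\mathbb ER(\tau)\,d\tau\lesssim\mathbb ER(\tau_d)+Q(\tau_d)\lesssim\sigma^2.$$

The range $\tau<-\tau_d$ is symmetric. By (1), $\mathbb EW_2^2(\mu,\gamma)\lesssim\log\log d/d$ under both rotations.

The function $\operatorname{dist}(\cdot,\mathcal V)$ is 1-Lipschitz and unchanged by sorting. If two unit vectors have scaled empirical laws $\mu$ and $\mu'$, their sorted versions are at distance

$$W_2(\mu,\mu')\le W_2(\mu,\gamma)+W_2(\gamma,\mu').$$

Minkowski's inequality gives the first claim. If $\mathcal V$ lies in the unit ball, both square roots are at most 2, and the bound on $\Gamma_d$ follows.

**Construction.** Let $m=\lfloor n/8\rfloor-1$. For $1\le i\le m+1$, put $p_i=16^{-i}\ge d^{-1/2}$ and $k_i=dp_i$, and define $t_i$ by $Q(t_i)=p_i$.

Among the positions $1,\dots,d$, let $I_i^+$ consist of those in the last $k_i$ but not the last $k_{i+1}$. Let $I_i^-$ be its mirror image. For $i\le m$, set

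$$n_i=|I_i^+\cup I_i^-|=\frac{15k_i}8,\qquad h_m=\sum_{j\le m}\frac1j,\qquad a_i=\frac1{4\sqrt{ih_m}},\qquad b_i=\frac{a_i}{\sqrt{n_i}}.$$

For $s\in\{\pm1\}^m$, and also for $s=0$, define

$$c^s=\begin{cases}(s_i+3)b_i&\text{on }I_i^+,\\(s_i-3)b_i&\text{on }I_i^-,\\4b_m&\text{on the last }k_{m+1}\text{ positions},\\-4b_m&\text{on the first }k_{m+1}\text{ positions},\\0&\text{elsewhere}.\end{cases}$$

Each $c^s$ is nondecreasing, because $b_{i+1}\ge2b_i$. For $s\in\{\pm1\}^m$,

$$\|c^s\|_2^2=10\sum_ia_i^2+\tfrac{16}{15}a_m^2<1,$$

and this value does not depend on $s$. Let $\mathcal V$ consist of all rearrangements of these $2^m$ vectors. By the rearrangement inequality, the loss is a constant minus

$$2\max_s\langle c^s,y^\uparrow\rangle=2\langle c^0,y^\uparrow\rangle+2\sqrt d\sum_{i\le m}b_i|A_i|,\qquad A_i=\frac1d\sum_{j\in I_i^+\cup I_i^-}Y_j^\uparrow.$$

**Lower bound.** We have $\sqrt d\sum_ib_i\lesssim d^{1/4}$. By Theorem 2, the $c^0$ term therefore contributes $O(d^{-3/4})$ to the gap.

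Identity (2) at $\pm t_i$ gives

$$\int_0^{p_i}q+\int_{1-p_i}^1q=\int\operatorname{sgn}(y)(|y|-t_i)_+\,d\mu-R(t_i)+R(-t_i).$$

Subtract the same identity at $i+1$, and let

$$f_i(y)=\operatorname{sgn}(y)\min\{(|y|-t_i)_+,\ t_{i+1}-t_i\}.$$

By Lemma 2 and (1), $\mathbb E|A_i-\int f_i\,d\mu|\lesssim1/d$ under both rotations.

Since $t_i\ge1$, we have $Q(t_i+2)\le e^{-4}p_i<p_{i+1}$, and so $t_{i+1}-t_i\le2$. Lemma 3 therefore applies with absolute constants, giving

$$\operatorname{gap}(\mathcal V,x^*)\ge2c_1\sum_{i\le m}b_i\|f_i\|-O(d^{-3/4}).$$

Finally,

$$t_{i+1}-t_i\ge\frac{p_i-p_{i+1}}{\varphi(t_i)}\gtrsim i^{-1/2},\qquad \|f_i\|^2\ge2p_{i+1}(t_{i+1}-t_i)^2\gtrsim\frac{p_i}i.$$

Hence

$$\sum_{i\le m}b_i\|f_i\|\gtrsim\frac1{\sqrt{dh_m}}\sum_{i\le m}\frac1i=\sqrt{\frac{h_m}d}\asymp\sqrt{\frac{\log\log d}d}.\qquad∎$$

### A.6 Proof of Theorem 4

Let $B\ge1$ bound all centroids. Put $g_C(y)=L_C(y)-y^2$, which is concave and piecewise linear. Its derivative is $-2N_C$, where $N_C$ is the nearest-centroid map. Integration by parts gives

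$$\int L_C\,d\mu=D_\gamma(C)+2\int N_C(t)Z(t)\,dt.\tag{15}$$

By (3) and (1), this already shows $\Gamma_d\lesssim B/\sqrt d$.

**(i)** Let $t_1,\dots,t_{r-1}$ be the midpoints of consecutive entries of $C^*$, and let $h=\|C-C^*\|_\infty$. Each midpoint moves by at most $h$, so

$$|N_C(t)-N_{C^*}(t)|\le h+2B\sum_i\mathbf 1\{|t-t_i|\le h\}.$$

With $\kappa'=\kappa/(8Br)$, (15) gives

$$\begin{aligned}\int(L_{C^*}-L_C)\,d\mu&\le2h\int|Z|+4B\sum_i\int_{|t-t_i|\le h}|Z|-\kappa h^2\\&\le\frac2\kappa\Big(\int|Z|\Big)^2+4B\sum_i\int\big(|Z(t)|-\kappa'|t-t_i|\big)_+dt.\end{aligned}$$

The right side does not depend on $C$, and its mean is $O_{\mathcal K}(\sigma^2)$. To see this, use (3) for the first term, (13) on the window around each $t_i$, and (3) and (4) outside the windows.

Under both rotations, the expected menu loss is thus within $O_{\mathcal K}(1/d)$ of the expected loss of $C^*$. By Lemma 1(a), the latter is $D_\gamma(C^*)+O_{\mathcal K}(1/d)$.

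**(ii)** We first expand the Haar distortion $D_d^{\rm Haar}$. Write $Y=s\mathbf G$, where

$$s=\frac{\sqrt d}{\|\mathbf G\|_2}=1-\frac1{2d}\sum_j(G_j^2-1)+O_P(1/d).$$

The derivative of $s\mapsto\frac1d\sum_jg_C(sG_j)$ is monotone. By the law of large numbers it converges pointwise to a continuous limit, and hence uniformly near $s=1$. Therefore

$$\sqrt d\Big(\int L_C\,d\mu-D_\gamma(C)\Big)=\frac1{\sqrt d}\sum_j\big(\tilde g_C(G_j)-\mathbb E\tilde g_C(G)\big)+o_P(1),$$

where $\tilde g_C(y)=g_C(y)-\frac12\mathbb E[Gg_C'(G)]\,y^2$. These variables converge jointly to a centered Gaussian vector $(W_C)$. They are bounded in $L^2$ by (15) and (3).

Suppose $W_C-W_{C'}$ has zero variance. Then $\tilde g_C-\tilde g_{C'}$ is constant. Its quadratic part must vanish, so $L_C-L_{C'}$ is constant. Both losses have minimum zero, and hence $C=C'$.

Non-optimal members of the menu change the expected minimum by $O_{\mathcal K}(1/d)$, by (3), (4) and (15). Since at least two members are optimal,

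$$D^{\rm Haar}_d=\min_CD_\gamma(C)-\frac{A+o(1)}{\sqrt d},\qquad A=-\mathbb E\min_{C\text{ optimal}}W_C>0.$$

Now compare the input $x^*$ in dimension $2d$ with the input $e_0$ in dimension $d$. In the first case, $u$ has magnitude $d^{-1/2}$ on a copy of $\mathbb F_2^n$ and vanishes elsewhere. The output magnitudes are therefore distributed as those of the second case, each repeated twice.

A symmetric menu sees only the empirical law of the magnitudes, so the two two-RHT distortions are equal. Consequently

$$\Gamma_d+\Gamma_{2d}\ge D^{\rm Haar}_{2d}-D^{\rm Haar}_d=\frac{(1-2^{-1/2})A+o(1)}{\sqrt d}.\qquad∎$$
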